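\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}

\newcommand{\Ex}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}{\operatorname{Relu}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\avg}{\operatorname{avg}}

\title{Linear Sketches and the Price of Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely, Lazic, Singer and Talwar showed that a network with one hidden layer
can evaluate sparse polynomials on a short sketch of a $k$-sparse binary
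vector. The length of their sketch barely depends on the degree $p$, but the
sketch merges colliding coordinates with an OR. We ask whether a linear sketch
can do the same, and show that it cannot. If networks of weight $W$ are to
approximate all degree-$p$ monomials with small expected error, then the
optimal size of a randomized linear sketch is
\[
k+\frac{pk}{\log^3 W}
\]
up to factors polylogarithmic in $k$. This holds for $p\le k/2$, input
dimension at least $pk$, and all $W$ above a fixed polynomial in $k$. Networks
of polynomial weight therefore pay almost linearly for the degree. On a linear
sketch of size $\tilde O(k)$, one hidden layer requires weight
$\exp(\tilde\Omega(p^{1/3}))$, while two hidden layers need only $O(p)$ units.
The upper bound is attained by the count-min sketch. The lower bound holds for
every distribution over sketching matrices, and extends to classification under
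the hinge loss.
\end{abstract}

\section{Introduction}

A common way to handle sparse, high-dimensional inputs is to multiply them by a
short random matrix and train a network on the result. Feature hashing and
random projections have this form, and so does an embedding layer that adds up
the vectors of the active features. Linearity is valuable in itself, since
linear sketches can be added, subtracted, and maintained under deletions.

Daniely, Lazic, Singer and Talwar~\cite{DLST} gave a striking guarantee for
sketching followed by a shallow network. If $\x\in\{0,1\}^d$ has at most $k$
ones, then any polynomial with $s$ monomials of degree $p$ can be computed, with
probability $1-\delta$, by $s$ rectified linear units that read a sketch of
length $O(k\log(ps/\delta))$. Sketching the tensor power of $\x$ would instead
cost about $k^p$. They consider two versions of their sketch, in which a cell
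holds either the sum or the OR of the coordinates hashed to it. The argument for
polynomials uses the second version: a monomial is an AND of cells, and a single
unit computes an AND of bits. A single unit cannot test whether many
\emph{counters} are all positive, because a surplus in one counter hides a zero
in another.\footnote{Theorem~6.1 of the April 2016 version of~\cite{DLST} is
printed with the sum sketch $Sk$, but the argument before it is for the OR
sketch $BSk$, and we read the theorem in that way. Corollary~\ref{cor:oneunit}
shows that the two are not interchangeable.} They also remark that they know of
no analogous result for Gaussian projections. This leads to the question:
\emph{can any linear sketch, followed by one hidden layer, have a logarithmic
dependence on the degree?}

There is no obstacle in terms of information, since the sum sketch determines
the OR sketch. One could also hope to gain from a better matrix, or from
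spending many hidden units on each monomial. In this work we determine how much
can be gained. With polynomial weight, the size of the sketch must grow almost
linearly in $p$. Shrinking it by a factor $r$ is possible, and the cost is
weight $\exp(\tilde\Theta(r^{1/3}))$.

The exponent has a simple explanation. From a sketch of size $pk/r$ we can test
each of $r$ groups of $p/r$ variables for a missing variable. We can also
estimate the total number of missing variables, and the error exceeds
$\sqrt{rK}$ with probability about $e^{-K}$. It then remains to tell zero
missing variables from at most $\sqrt{rK}$. A Chebyshev polynomial of degree
$(rK)^{1/4}$ in the group tests does this. The polynomial is exponentially large
when the estimate fails, so we need $K\approx(rK)^{1/4}$, that is,
$K\approx r^{1/3}$. Most of our effort goes into showing that no other matrix
and no other network does better.

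Our contributions are as follows.
\begin{itemize}
\item We prove that every linear sketch from which networks of weight $W$
approximate degree-$p$ monomials has size $\Omega(k+pk/\log^3W)$
(Theorem~\ref{thm:lower}). The term $pk/\log^3W$ is also needed to classify by a
polynomial with $O(\log W)$ monomials with non-trivial hinge loss
(Theorem~\ref{thm:hinge}).
\item We match this bound up to polylogarithmic factors, using a new decoder for
the count-min sketch (Theorem~\ref{thm:upper}). An exponential separation
between one and two hidden layers follows, and it holds for all compact linear
sketches.
\item For exact decoding with failure probability $\delta$ from a compact
sketch, we show that the logarithm of the weight is
$\tilde\Theta(\log(1/\delta))$ over a wide range of $\delta$
(Section~\ref{sec:exact}). With one unit per monomial, as in~\cite{DLST}, size
$\Omega(pk/\log^3k)$ is needed even for constant $\delta$ and unrestricted
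weights (Corollary~\ref{cor:oneunit}).
\end{itemize}

\section{Related Work}

\paragraph{Sketching and Superposition.}
The two sketches in~\cite{DLST} are the count-min sketch of Cormode and
Muthukrishnan~\cite{CM} and a form of the Bloom filter~\cite{Bloom}. Computing
Boolean gates from a linear code of sparse features is now studied as
computation in superposition; see H\"anni et al.~\cite{HMVC} and Adler and
Shavit~\cite{AS}. Closest to our question, Li et al.~\cite{Li} find sharp
dimension thresholds for conjunctions and other gates when the matrix is
Gaussian and each gate is read by one threshold unit. Our bounds lose
logarithmic factors, but they cover every matrix and any number of units per
gate. Garg, Kleinberg and Peng~\cite{GKP} allow an arbitrary matrix, and show
that dimension nearly $k^2$ is needed if one unit must decode each single
coordinate on all inputs at once. Randomization removes that obstacle, and does
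not remove ours. Kannan, Mossel and Yaroslavtsev~\cite{KMY} use Fourier analysis
to study linear sketches over $\mathbb F_2$ with unrestricted decoders.

\paragraph{Depth Separation.}
Describing one hidden layer through its Fourier transform goes back at least to
Barron~\cite{Barron}. Eldan and Shamir~\cite{ES}, Daniely~\cite{Dan} and Venturi
et al.~\cite{VJOB} separate one hidden layer from two, using oscillating
functions on a fixed input space. Our target is a single unit on the original
input. The hardness is created by compression, and the proof has to survive any
choice of the compressing map.

\paragraph{Polynomial Approximation.}
We use the Chebyshev approximation of AND from Nisan and Szegedy~\cite{NS} and a
variant of \v{S}palek's dual polynomial~\cite{Spalek}. Passing from one monomial
to a disjunction follows the hardness amplification idea of Bun and
Thaler~\cite{BT}. A cube root also appears in noisy population
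recovery~\cite{DOS,PSW}, where the indicator of a point is estimated through a
fixed channel that flips bits independently. Discarding far points before
applying a low-degree polynomial is a device from that literature~\cite{DST}.

\paragraph{Uniform Concentration.}
Our main lemma controls a sample average uniformly over a set of characters. It
is related to sparsification of abelian Cayley graphs~\cite{BKMT}, where the
number of generators kept is of the order of the logarithm of the size of the
group. Our sample is much smaller than that, and cannot be reweighted. The proof
uses the PAC-Bayesian method~\cite{Catoni}. In applications such
as~\cite{Oliveira} the method shifts a Gaussian measure. We shift a Gibbs
measure defined by the sketch.

\section{Notation}

Logarithms are natural, $c$ and $C$ denote positive absolute constants, and a
tilde hides factors polylogarithmic in $k$. Throughout, $k\ge2$ and $W\ge2$.
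Following~\cite{DLST}, let $B_{d,k}=\{\x\in\{0,1\}^d:\|\x\|_0\le k\}$. For
$A\subseteq[d]$ we write $\x^A=\prod_{i\in A}x_i$.

A \emph{linear sketch} is a random matrix $S\in\{-Q,\dots,Q\}^{q\times d}$ with
an arbitrary distribution, where $q,Q\ge1$. Its \emph{size} is
\[
M=q\log(6qQk).
\]
For $\x\in B_{d,k}$ the vector $S\x$ takes at most $e^M$ values. When $q$ and
$Q$ are polynomial in $k$, size and dimension differ by a factor $O(\log k)$.
Real matrices are treated in Appendix~\ref{app:general}.

Unless stated otherwise, a \emph{network} has one hidden layer,
\[
N(\y)=c_0+\sum_jc_j\relu(\theta_j^\top\y+b_j).
\]
Its \emph{weight} on the sketch $S$ is
\[
|c_0|+\sum_j|c_j|\max_{\x\in B_{d,k}}|\theta_j^\top S\x+b_j|.
\]
If $q$, $Q$, the width and the parameters are polynomially bounded, then so is
the weight. A network may depend on the target function, on $S$, and on further
randomness, but not on $\x$. Error guarantees are for each fixed $\x$, over all
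of this randomness.

We prove the lower bounds for a larger class of decoders. A function
$f:B_{d,k}\to\R$ has \emph{Fourier weight} at most $W$ on $S$ if
\[
f(\x)=\sum_n\gamma_ne^{\ii\theta_n^\top S\x}\quad\text{for all }\x\in B_{d,k},
\qquad\text{where }\sum_n|\gamma_n|\le W .
\]
The sum may be infinite, and the frequencies $\theta_n\in\R^q$ are unrestricted.
Note that $|f|\le W$.

\begin{lem}\label{lem:fourier}
If $N$ has weight at most $W$, then $\x\mapsto N(S\x)$ has Fourier weight at
most $W$.
\end{lem}
\begin{proof}
Let $\Delta$ be the $3$-periodic function equal to $\max\{0,1-|z|\}$ on
$[-\frac32,\frac32]$. Its Fourier coefficients are non-negative and sum to
$\Delta(0)=1$. For $|u|\le H$ we have $\relu(u)=H\Delta(u/H-1)$. Apply this to
each unit.
\end{proof}

\section{Polynomials from the Count-min Sketch}\label{sec:upper}

Let $h_1,\dots,h_t:[d]\to[m]$ be independent, uniformly random functions. The
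count-min sketch $Y=Sk(\x)$ has cells $Y_{bj}=\sum_{i:h_j(i)=b}x_i$. It is a
linear sketch with $q=mt$ and $Q=1$.

With two hidden layers, the first can turn counters into bits and the second can
apply the decoder of~\cite{DLST}. Let $T_A=\{(h_j(i),j):i\in A,\ j\in[t]\}$. If
$m=3k$, then for every $\x\in B_{d,k}$,
\begin{equation}\label{eq:two}
\Pr\Big[\relu\Big(1-\sum_{(b,j)\in T_A}\relu(1-Y_{bj})\Big)\ne\x^A\Big]\le3^{-t}.
\end{equation}
Indeed, there is no error when $\x^A=1$. Otherwise fix $i\in A$ with $x_i=0$. An
error requires $i$ to collide with $\supp(\x)$ under each $h_j$. Thus $O(k)$
cells and $O(|A|)$ units give any constant error. With one hidden layer we have
the following trade-off.

\begin{thm}\label{thm:upper}
Let $1\le r\le p\le k$ be integers and $0<\eps\le1/3$. Set $m=3k\lceil p/r\rceil$
and $t=\lceil\log(3/\eps^2)\rceil$. For every polynomial
$g(\x)=\sum_{j=1}^sw_j\x^{A_j}$ of degree at most $p$ there is a network $N$
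such that for each $\x\in B_{d,k}$,
\[
\Ex\big[(N(Sk(\x))-g(\x))^2\big]\le\eps^2\|\w\|_1^2 .
\]
The network has at most $sW$ units and weight at most $\|\w\|_1W$, where
\[
\log W=O\big((r\log2r)^{1/3}\,\log k\,\log^4(1/\eps)\big).
\]
\end{thm}
\begin{proof}
By the triangle inequality it suffices to treat one monomial $\x^A$. Let
$v=|A\setminus\supp(\x)|$ be the number of missing variables, and let
$\ell=\log(1/\eps)$. For $G\subseteq[d]$ define the linear form
\[
C_j(G)=\sum_{b\in h_j(G)}Y_{bj}\in\{0,\dots,k\}.
\]
Given the values of $h_j$ on $G$, it equals $|\supp(\x)\cap G|$ plus a binomial
variable with $|\supp(\x)\setminus G|$ trials and success probability
$|h_j(G)|/m$.

We first define the group tests. Partition $A$ into sets $G_1,\dots,G_r$ of size
at most $\lceil p/r\rceil$, and let
\[
Z=\sum_{j=1}^t\sum_{l=1}^r\one\big[C_j(G_l)<|G_l|\big].
\]
A group with no missing variable contributes nothing, so $Z\le t\min\{v,r\}$. A
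group with a missing variable contributes for each $j$ independently with
probability at least $2/3$. So if $v\ge1$, then
$\Pr[Z=0]\le3^{-t}\le\eps^2/3$.

Next we estimate $v$. Let $\alpha=|h_1(A)|/m$, so that $\alpha\le1/3$ and
$k\alpha\le r/3$. Let $X$ be the binomial part of $C_1(A)$. It has
$n=\|\x\|_0-|A|+v$ trials. Define
\[
\hat v=|A|-C_1(A)+\alpha(\|\x\|_0-|A|)=(1-\alpha)v-(X-\alpha n),
\]
and note that $\|\x\|_0=\sum_bY_{b1}$ is a linear form in the sketch. For a
parameter $T\ge2$, Bernstein's inequality shows that the event
$\mathcal E=\{|X-\alpha n|\ge T/3\}$ has probability at most
$2\exp(-T^2/(6r+2T))$.

A rescaled Chebyshev polynomial $P(z)=\prod_{a=1}^D(1-z/\rho_a)$ of degree
$D=O(\ell\sqrt{tT})$ has all its roots in $[1,tT]$ and satisfies $|P|\le\eps/2$
on that interval. Our decoder is
\[
\Phi=\one[\hat v<T/3]\cdot P(Z).
\]
Suppose that $\mathcal E$ does not occur. If $v=0$ then $\Phi=1$, and if $v>T$
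then $\Phi=0$. If $1\le v\le T$, then $|\Phi|\le\eps/2$ unless $Z=0$, in which
case $|\Phi|\le1$. Even when $\mathcal E$ occurs we have $|P(Z)|\le(tr)^D$.
Hence
\[
\Ex[(\Phi-\x^A)^2]\le\frac{\eps^2}4+\frac{\eps^2}3+
2(2tr)^{2D}\exp\Big(-\frac{T^2}{6r+2T}\Big).
\]
Since $t=O(\ell)$, we have
$2D\log(2tr)+\log(6/\eps^2)=O(\sqrt T\,\ell^2\log2r)$. On the other hand,
\[
\frac{T^2}{6r+2T}\ge\sqrt T\cdot\min\Big\{\frac{T^{3/2}}{12r},\frac{\sqrt T}4\Big\}.
\]
Taking $\sqrt T=C\ell^2(r\log2r)^{1/3}$ with $C$ large therefore makes the last
error term at most $\eps^2/3$. With this choice,
$D=O(\ell^{7/2}(r\log2r)^{1/3})$.

Finally we write $\Phi$ as a network. Expanding the product expresses $\Phi$ as
a sum of at most $(1+tr)^D$ terms. Each term takes values in $[-1,1]$ and
depends on at most $D+2$ linear forms with values in $\{0,\dots,k\}$. Using
these forms as digits in base $k+1$ gives one linear form
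$u\in\{0,\dots,H\}$, with $H=(k+1)^{D+2}$, that determines the term. Any
$F:\{0,\dots,H\}\to[-1,1]$ can be written as
$F(0)+\sum_{a=0}^{H-1}c_a\relu(u-a)$ with $|c_a|\le4$. So we may take
$W=5(1+tr)^DH^2$, which satisfies the stated bound.
\end{proof}

\section{Low Frequencies of a Sketch}\label{sec:low}

We now turn to lower bounds. In this section $p\le k$, $d\ge pk$, and $S$ is a
fixed matrix of size $M$ with columns $\mathbf a_1,\dots,\mathbf a_d$. We only
use the coordinates in $U=[pk]$, and write $\avg_j$ for the average over
$j\in U$. For $\theta\in\R^q$ let
\[
\chi_j(\theta)=e^{\ii\theta^\top\mathbf a_j},\qquad
L(\theta)=\avg_j\big(1-\re\chi_j(\theta)\big).
\]
A frequency with large $L(\theta)$ is destroyed when random coordinates of $\x$
are switched on. A frequency with small $L(\theta)$ hardly reacts to a typical
coordinate. The difficulty is that the network chooses its frequencies after
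seeing the monomial, so we must control all of them at once. A union bound over
$e^{\Theta(M)}$ frequencies is useless here, because a monomial has fewer than
$M$ variables.

Split $U$ into $p$ blocks of size $k$. A \emph{random transversal} contains one
uniformly random element of each block, chosen independently.

\begin{lem}\label{lem:sample}
Suppose that $0<\sigma\le1$, $1/k\le\eta\le\sigma^2$ and $\eta M\le\sigma^2p$.
With probability at least $1-5e^{-\sigma p}$, a random transversal $A$ satisfies
\[
\Big|\sum_{j\in A}(\chi_j(\theta)-1)\Big|\le20\sigma p
\qquad\text{for all $\theta$ with }L(\theta)\le\eta .
\]
\end{lem}
\begin{proof}
The columns are integral, so we may work on the torus $(\R/2\pi\Z)^q$. Let
$\beta=\sigma p/\eta\le k^2$. Let $\mu$ be the probability measure with density
$e^{-\beta L}/\Gamma$ with respect to the uniform distribution on the torus. On
the cube $\|\psi\|_\infty\le1/(qQk)$ we have $L(\psi)\le1/(2k^2)$, and hence
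\[
\Gamma\ge e^{-1/2}(\pi qQk)^{-q}\ge e^{-M}.
\]
Since $\Ex_\mu e^{\beta L}=1/\Gamma$, Jensen's inequality gives
$\Ex_\mu L\le M/\beta\le\sigma$. The measure $\mu$ is symmetric under
$\psi\mapsto-\psi$, so $\phi_j=\Ex_\mu\chi_j$ is a real number in $[-1,1]$. We
have shown that
\begin{equation}\label{eq:phi}
\avg_j(1-\phi_j)=\Ex_\mu L\le\sigma .
\end{equation}

For $\theta$ with $L(\theta)\le\eta$, let $\mu_\theta$ be the law of
$\theta+\psi$, where $\psi\sim\mu$. Then
$\Ex_{\mu_\theta}\chi_j=\phi_j\chi_j(\theta)$, and so
\[
\Ex_{\mu_\theta}L-\Ex_\mu L=\avg_j\,\phi_j\big(1-\re\chi_j(\theta)\big)\le\eta .
\]
By the form of the density, the relative entropy $\mathrm{KL}(\mu_\theta\|\mu)$
is exactly $\beta$ times the left side. Therefore
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mu_\theta\|\mu)\le\sigma p,\qquad
\Ex_{\mu_\theta}L\le\sigma+\eta\le2\sigma .
\end{equation}

We now define five events that do not refer to $\theta$. For
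$\omega\in\{\pm1,\pm\ii\}$ let
\[
X_j(\psi)=\tfrac12\re\big(\omega(\chi_j(\psi)-1)\big),\qquad
F_\omega(\psi)=\sum_{j\in A}X_j(\psi)-p\avg_jX_j(\psi)-\tfrac p2L(\psi).
\]
Here $|X_j|\le1$ and $X_j^2\le\frac12(1-\re\chi_j)$. Using $e^z\le1+z+z^2$ for
$|z|\le1$ in each block, we get $\Ex_Ae^{F_\omega(\psi)}\le1$ for every $\psi$.
Similarly, $e^z\le1+2z$ on $[0,1]$ and~\eqref{eq:phi} give
$\Ex_A\exp\big(\frac12\sum_{j\in A}(1-\phi_j)\big)\le e^{\sigma p}$. By Markov's
inequality, with probability at least $1-5e^{-\sigma p}$,
\begin{equation}\label{eq:events}
\log\Ex_\mu e^{F_\omega}\le\sigma p\ \text{ for all four }\omega,
\qquad\text{and}\qquad\sum_{j\in A}(1-\phi_j)\le4\sigma p .
\end{equation}

Fix such an $A$ and any $\theta$ with $L(\theta)\le\eta$. The Donsker--Varadhan
inequality gives
\[
\Ex_{\mu_\theta}F_\omega\le\mathrm{KL}(\mu_\theta\|\mu)+\log\Ex_\mu e^{F_\omega}
\le2\sigma p .
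\]
By~\eqref{eq:phi} and Cauchy--Schwarz,
$|\avg_j(\phi_j\chi_j(\theta)-1)|\le\sigma+\sqrt{2\eta}\le3\sigma$. Writing out
$2\Ex_{\mu_\theta}F_\omega$ and using~\eqref{eq:kl}, we obtain
\[
\re\Big(\omega\sum_{j\in A}(\phi_j\chi_j(\theta)-1)\Big)
\le4\sigma p+3\sigma p+2\sigma p .
\]
By~\eqref{eq:events}, removing the factors $\phi_j$ changes the sum by at most
$4\sigma p$. Thus the real and imaginary parts of
$\sum_{j\in A}(\chi_j(\theta)-1)$ are at most $13\sigma p$ in absolute value.
Since $13\sqrt2<20$, the lemma follows.
\end{proof}

\section{Indistinguishable Inputs}

We construct two input distributions that differ in the values of some
monomials, but that no frequency can tell apart. The first step is to show that
a low frequency responds to the number of missing variables like a low-degree
polynomial. The bound on elementary symmetric polynomials used here is of the
type proved by Gopalan and Yehudayoff~\cite{GY}.

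\begin{lem}\label{lem:poly}
Let $z_1,\dots,z_p$ be complex numbers of modulus one with
$|\sum_j(z_j-1)|\le\tau p$. Let $h(v)=\Ex\prod_{j\notin R}z_j$, where $R$ is a
uniformly random $v$-subset of $[p]$. For all positive integers $D$ and
$V\le p/2$, some polynomial of degree at most $D$ is within $2^{-D}e^{4\tau V}$
of $h$ on $\{0,\dots,V\}$.
\end{lem}
\begin{proof}
Let $u_j=\bar z_j-1$, and let $e_n$ be the $n$th elementary symmetric polynomial
in $u_1,\dots,u_p$. A given $n$-set lies in $R$ with probability
$\binom vn/\binom pn$, so
\[
h(v)=\Big(\prod_jz_j\Big)\,\Ex\prod_{j\in R}(1+u_j)
=\Big(\prod_jz_j\Big)\sum_{n=0}^pe_n\frac{\binom vn}{\binom pn}.
\]
We have $|\sum_ju_j|\le\tau p$ and
$\frac12\sum_j|u_j|^2=-\re\sum_ju_j\le\tau p$. For complex $\zeta$ with
$|\zeta|=2V/p\le1$, the inequality $|1+a|\le\exp(\re a+|a|^2/2)$ gives
\[
\Big|\prod_j(1+\zeta u_j)\Big|\le\exp\big((|\zeta|+|\zeta|^2)\tau p\big)
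\le e^{4\tau V}.
\]
By Cauchy's estimate, $|e_n|\le e^{4\tau V}(p/2V)^n$. Also
$\binom vn/\binom pn\le(V/p)^n$ for $v\le V$. So the $n$th term of the sum is a
polynomial of degree at most $n$ in $v$, bounded by $2^{-n}e^{4\tau V}$ on
$\{0,\dots,V\}$. Drop the terms with $n>D$.
\end{proof}

The next lemma is a variant of the construction in~\cite{Spalek}. We include the
short proof.

\begin{lem}\label{lem:moments}
For every integer $D\ge1$ there are distributions $\nu_0,\nu_1$ on
$\{0,\dots,32D^2\}$ with the same first $D$ moments, such that $\nu_0(0)=0$ and
$\nu_1(0)\ge9/10$.
\end{lem}
\begin{proof}
Take the $D+2$ nodes $0$, $1$ and $32j^2$ for $j\in[D]$. Give node $v$ a mass
$\gamma_v$ proportional to $1/\prod_{u\ne v}(v-u)$, where $u$ runs over the
nodes, and normalize so that $\gamma_0=1$. These are the coefficients of a
divided difference, so $\sum_v\gamma_vP(v)=0$ whenever $\deg P\le D$.
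Consecutive nodes have opposite signs, so $\gamma_1<0$. Moreover,
\[
|\gamma_{32j^2}|=\frac1{32j^2-1}\prod_{i\in[D]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}
=\frac1{32j^2-1}\cdot\frac{2\,(D!)^2}{(D-j)!\,(D+j)!}\le\frac2{31j^2}.
\]
The positive and negative parts of $\gamma$ thus have a common mass of at most
$1+\pi^2/93<10/9$. Normalize them to obtain $\nu_1$ and $\nu_0$ respectively.
\end{proof}

Let $C_0=34\cdot64000^2$; we have not tried to optimize it. Let $K\ge10$ and
$1\le s\le K$ be integers, and assume that
\begin{equation}\label{eq:regime}
p\ge C_0K^3,\qquad k\ge2sp,\qquad d\ge pk,\qquad M\le\frac{pk}{C_0K^3}.
\end{equation}
Choose a uniformly random sequence of $s$ distinct elements in each block of
$U$, independently, and let $A_l$ consist of the $l$th element from each block.
The sets $A_1,\dots,A_s$ are disjoint, and each is a random transversal. Take
$\nu_0,\nu_1$ from Lemma~\ref{lem:moments} with $D=5K$. They are supported on
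$\{0,\dots,V\}$, where $V=800K^2\le p/2$. Given the sets, we draw
$\x\sim\mathcal P_b$, for $b\in\{0,1\}$, as follows.
\begin{itemize}
\item Independently for each $l$, draw $v_l\sim\nu_b$. Set $\x$ to zero on a
uniformly random $v_l$-subset of $A_l$, and to one on the rest of $A_l$.
\item On $U'=U\setminus\bigcup_lA_l$, set the coordinates to one independently
with probability $\rho=1/(8p)$, conditioned on there being at most $k/2$ ones in
$U'$. Outside $U$, set $\x$ to zero.
\end{itemize}
Both distributions are supported on $B_{d,k}$, and neither depends on $S$. Under
$\mathcal P_0$ all the monomials $\x^{A_l}$ vanish. Under $\mathcal P_1$ at
least one of them equals one, with probability at least $1-10^{-s}$.

\begin{thm}\label{thm:indist}
Assume~\eqref{eq:regime}, and fix a matrix $S$ of size $M$. With probability at
least $1-5Ke^{-K}\ge0.997$ over $A_1,\dots,A_s$, every $f$ of Fourier weight at
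most $W$ on $S$ satisfies
\[
|\Ex_{\mathcal P_1}f-\Ex_{\mathcal P_0}f|\le We^{-K}.
\]
\end{thm}
\begin{proof}
Set $\sigma=1/(64000K)$ and $\eta=34K/k$. By~\eqref{eq:regime} we have
$\eta\le\sigma^2$, $\eta M\le\sigma^2p$ and $\sigma p\ge K$. So, with the stated
probability, all the sets $A_l$ satisfy the conclusion of
Lemma~\ref{lem:sample}. Fix such sets. It suffices to show that for every
$\theta$, the two expectations of $e^{\ii\theta^\top S\x}$ differ by at most
$e^{-K}$.

We first remove the conditioning on $U'$. The expected number of ones there is
at most $k/8$, so by the Chernoff bound the excluded event has probability at
most $(e/4)^{k/2}\le e^{-2K}$. Each expectation therefore changes by at most
$2e^{-2K}$. Without the conditioning, linearity of the sketch makes the
expectation factor as
\[
\prod_{j\in U'}\big(1-\rho+\rho\chi_j(\theta)\big)\cdot
\prod_{l=1}^s\Ex_{v\sim\nu_b}h_l(v),
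\]
where $h_l$ is the function of Lemma~\ref{lem:poly} for the numbers
$(\chi_j(\theta))_{j\in A_l}$. Every factor has modulus at most one.

Suppose that $L(\theta)>\eta$. Then
$\sum_{j\in U'}(1-\re\chi_j(\theta))\ge pk\eta-2sp\ge32Kp$. We have
\[
|1-\rho+\rho\chi_j|^2=1-2\rho(1-\rho)(1-\re\chi_j)
\qquad\text{and}\qquad\rho(1-\rho)\ge\frac1{16p}.
\]
So the first product has modulus at most $e^{-2K}$, and the two expectations
differ by at most $2e^{-2K}$.

Suppose instead that $L(\theta)\le\eta$. Lemma~\ref{lem:poly} applies to each
$A_l$ with $\tau=20\sigma$, for which $4\tau V=K$. Hence $h_l$ is within
$2^{-5K}e^K\le e^{-2K}$ of a polynomial of degree at most $D$. As $\nu_0$ and
$\nu_1$ agree on such polynomials,
$|\Ex_{\nu_1}h_l-\Ex_{\nu_0}h_l|\le2e^{-2K}$. Changing the $s$ factors one at a
time, the two expectations differ by at most $2Ke^{-2K}$.

In both cases, restoring the conditioning leaves a difference of at most
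$(2K+4)e^{-2K}\le e^{-K}$.
\end{proof}

\section{Lower Bound for Linear Sketches}

\begin{thm}\label{thm:lower}
Let $2p\le k$ and $d\ge pk$, and let $S$ be a linear sketch of size $M$. Suppose
that for every $A\subseteq[d]$ of size $p$ there is a decoder $f_A$, of Fourier
weight at most $W$ on $S$, such that
\[
\Ex\,|f_A(\x)-\x^A|\le\tfrac13\qquad\text{for each }\x\in B_{d,k}.
\]
Then $M\ge c\,(k+pk/\log^3W)$. In particular, this holds when the decoders are
networks of weight at most $W$ and any width.
\end{thm}
\begin{proof}
The bound $M=\Omega(k)$ is a standard information argument. Let $\x$ be one on
$[p-1]$, uniformly random on $\{p,\dots,k\}$, and zero elsewhere. For
$p\le i\le k$ and $A=[p-1]\cup\{i\}$ we have $\x^A=x_i$. Clipping $f_A(\x)$ to
$[0,1]$ and rounding at random predicts $x_i$ from $S\x$ with error probability
at most $1/3$. There are at least $k/2$ such independent bits. By Fano's
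inequality, $S\x$ has entropy $\Omega(k)$ given $S$ and the decoders. It takes
at most $e^M$ values, so $M=\Omega(k)$.

Let $K=\lceil\log W\rceil+10=O(\log W)$. If $p<C_0K^3$, then $pk/K^3=O(k)$ and
we are done. Otherwise suppose that $M\le pk/(C_0K^3)$, so
that~\eqref{eq:regime} holds with $s=1$. Draw $A=A_1$ independently of $S$.
Whenever the conclusion of Theorem~\ref{thm:indist} holds,
\[
\Ex_{\mathcal P_1}|f_A-\x^A|+\Ex_{\mathcal P_0}|f_A-\x^A|
\ge\tfrac9{10}-\big(\Ex_{\mathcal P_1}f_A-\Ex_{\mathcal P_0}f_A\big)
\ge\tfrac9{10}-e^{-10}.
\]
So the left side has expectation greater than $0.89$. But $A$ and $\x$ are drawn
independently of $S$, and the hypothesis bounds this expectation by $2/3$. The
contradiction shows that $M>pk/(C_0K^3)$. The last claim follows from
Lemma~\ref{lem:fourier}.
\end{proof}

\begin{cor}\label{cor:tight}
Let $2p\le k$, $d\ge pk$ and $W\ge k^C$. Let $M^*$ be the least size of a linear
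sketch from which networks of weight at most $W$ compute every degree-$p$
monomial with expected absolute error at most $1/3$ on each input. Then
\[
\Omega\Big(k+\frac{pk}{\log^3W}\Big)\le M^*\le
O\Big(k\log k+\frac{pk\log^5k}{\log^3W}\Big).
\]
The same bounds hold for root mean squared error.
\end{cor}
\begin{proof}
Theorem~\ref{thm:lower} is the lower bound. For the upper bound, apply
Theorem~\ref{thm:upper} with $\eps=1/3$ and
$r=\min\{p,\lceil c\log^3W/\log^4k\rceil\}$. For small $c$ and large $C$ the
weight is at most $W$. The size is $O(k\lceil p/r\rceil\log k)$.
\end{proof}

In particular, on any linear sketch of size $\tilde O(k)$, some degree-$p$
monomial requires weight $\exp(\tilde\Omega(p^{1/3}))$ with one hidden layer.
By~\eqref{eq:two}, a second hidden layer reduces this to $O(p)$ units with
parameters in $\{0,\pm1\}$.

\section{Lower Bound for Classification}

The main application in~\cite{DLST} is to classify by the sign of a sparse
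polynomial. This may be easier than computing its value, because the sign
supplies a second non-linearity. For one monomial it can replace the outer unit
in~\eqref{eq:two}. We show that the advantage is gone once there are a few
monomials. Recall that the hinge loss of a score $f$ on a label
$\lambda\in\{\pm1\}$ is $\max\{0,1-\lambda f\}$, so that the score zero has loss
one.

\begin{thm}\label{thm:hinge}
Let $s=K=\lceil\log W\rceil+10$, and let $S$ be a linear sketch of size $M$,
where~\eqref{eq:regime} holds. There are disjoint sets $A_1,\dots,A_K$ of size
$p$ such that, for the labels
\[
\lambda(\x)=\operatorname{sign}\Big(\sum_{l=1}^K\x^{A_l}-\frac12\Big),
\]
every decoder of Fourier weight at most $W$ on $S$ has expected hinge loss at
least $0.99$ on some $\x\in B_{d,k}$.
\end{thm}
\begin{proof}
Suppose that every choice of sets has a decoder $f$ with expected loss below
$0.99$ on all inputs. Draw the sets as in Theorem~\ref{thm:indist},
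independently of $S$. Under $\mathcal P_0$ the label is $-1$. Under
$\mathcal P_1$ it is $+1$ except with probability $10^{-K}$. Since $|f|\le W$,
whenever the conclusion of Theorem~\ref{thm:indist} holds we have
\[
\Ex_{\mathcal P_1}[1-\lambda f]+\Ex_{\mathcal P_0}[1-\lambda f]
\ge2-\big(\Ex_{\mathcal P_1}f-\Ex_{\mathcal P_0}f\big)-2W\cdot10^{-K}
\ge2-3e^{-10}.
\]
The hinge loss is non-negative and at least $1-\lambda f$. So the two expected
losses add up to at least $0.997\,(2-3e^{-10})>1.98$, a contradiction.
\end{proof}

Conversely, if $N$ approximates $\sum_{l\le s}\x^{A_l}$ as in
Theorem~\ref{thm:upper}, then $2N-1$ has expected hinge loss at most $2s\eps$.
Taking $\eps=1/(20s)$ shows that the exponent three is also the right one for
classification.

\section{Exact Decoding}\label{sec:exact}

The guarantee in~\cite{DLST} asks for the exact value with probability
$1-\delta$, and says nothing about the output otherwise. On the OR sketch, the
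weight needed for a monomial is $O(p\log(p/\delta))$. On a compact linear sketch
the dependence on $\delta$ is exponentially worse.

\begin{cor}\label{cor:exact}
Let $2p\le k$ and $d\ge pk$. Suppose that networks of weight at most $W$ on a
linear sketch of size $M$ compute every degree-$p$ monomial with probability at
least $1-\delta$ on each input. Then
\[
W\ge\min\Big\{\frac1{6\delta},\ \exp\big(c\,(pk/M)^{1/3}\big)\Big\}.
\]
\end{cor}
\begin{proof}
If $W\le1/(6\delta)$, then the expected error is at most $\delta(W+1)\le1/3$,
and Theorem~\ref{thm:lower} applies.
\end{proof}

Some dependence on $\delta$ must remain in this bound. A network that may output
huge values with constant probability needs only quasi-polynomial weight. This
follows from the probabilistic polynomials of Beigel, Reingold and
Spielman~\cite{BRS} and Tarui~\cite{Tarui}.

\begin{thm}\label{thm:exact}
Let $m=3k$ and $t=\lceil\log(2/\delta)\rceil$. Every degree-$p$ monomial is
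computed from the count-min sketch, with probability at least $1-\delta$ on each
input, by a random network of weight at most $k\exp(O(t\log^2(2pt)))$.
\end{thm}
\begin{proof}
For each of the at most $pt$ cells $a\in T_A$, let $z_a=\one[Y_a=0]$.
By~\eqref{eq:two}, it suffices to test whether all the $z_a$ vanish, with
failure probability $\delta/2$. For each $j=1,\dots,\lceil\log_2pt\rceil+1$,
draw $8t$ independent subsets $R\subseteq T_A$, each containing every cell
independently with probability $2^{-j}$. Consider the product of
$1-\sum_{a\in R}z_a$ over all these sets. It equals one if all the $z_a$ vanish.
If $u\ge1$ of them equal one, choose $j$ with $u2^{-j}\in(\frac14,\frac12]$.
Each factor for this $j$ is zero with probability at least $1/8$, so the product
is non-zero with probability at most $e^{-t}\le\delta/2$.

There are $D=O(t\log(2pt))$ factors, so the product expands into at most
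$(1+pt)^D$ signed monomials in the $z_a$. Since counters are non-negative
integers, $\prod_{a\in J}z_a=\relu(1-\sum_{a\in J}Y_a)$ for every set $J$ of
cells. Each such unit has weight at most $tk$.
\end{proof}

Thus, on sketches of size $\tilde O(k\log(1/\delta))$, the optimal value of
$\log W$ is $\tilde\Theta(\log(1/\delta))$ whenever
$2\le\log(1/\delta)\le p^{1/4}$.

\section{Conclusions}

We have determined, up to polylogarithmic factors, how large a linear sketch
must be for one hidden layer to evaluate high-degree monomials. The mild
dependence on the degree in~\cite{DLST} relies on clipping each cell to a bit.
No choice of matrix replaces that step, and a wider hidden layer replaces it
only at a cost exponential in the cube root of the degree. When a sketch has to
be stored linearly, it therefore pays to clip the counters before the network
reads them.

Two questions remain open. Our general lower bound is on weight, and we do not
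know whether polynomially many units with arbitrarily large output coefficients
can do better. We also do not know whether the quasi-polynomial weight in
Theorem~\ref{thm:exact} is necessary when $\delta$ is constant.

\appendix

\section{Real Matrices}\label{app:general}

Rounding extends the lower bound to real matrices, at the cost of one logarithm.
After scaling, this covers Gaussian projections.

\begin{cor}
Let $2p\le k$ and $d\ge pk$, and let $S$ be a random matrix in
$[-1,1]^{q\times d}$. Suppose that every degree-$p$ monomial is computed from
$S\x$, with expected absolute error at most $1/4$ on each input, by a network
with $|c_0|+\sum_j|c_j|(\|\theta_j\|_1+|b_j|)\le W$. Then
$q=\Omega(pk/\log^4(kW))$.
\end{cor}
\begin{proof}
We may assume that $q\le pk$. Let $Q=\lceil12kW\rceil$, and round $QS$ to the
nearest integer matrix $S'$. This is a linear sketch of size $O(q\log(kW))$, and
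$\|S\x-S'\x/Q\|_\infty\le k/Q$ on $B_{d,k}$. Each network $N$ is $W$-Lipschitz
in the maximum norm. Hence $\y\mapsto N(\y/Q)$ has expected error at most $1/3$
on $S'$, and its weight is at most $kW$. Apply Theorem~\ref{thm:lower}.
\end{proof}

\section{Unrestricted Weights}

For threshold units, the lower bounds need no assumption on the first layer.

\begin{lem}\label{lem:half}
Let $S$ have size $M$. For every open or closed halfspace
$\mathcal H\subseteq\R^q$, the function $\one[S\x\in\mathcal H]$ has Fourier
weight $O(M)$.
\end{lem}
\begin{proof}
Consider the system in the unknowns $(\theta,b)$ that has one constraint for
each $\y\in\{-kQ,\dots,kQ\}^q$. The constraint is $\theta^\top\y+b\ge1$ if
$\y\in\mathcal H$, and $\theta^\top\y+b\le-1$ otherwise. The system is feasible
and has full column rank, so its solution set has a vertex. By Cramer's rule, a
positive multiple of this vertex is integral, with entries at most
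$(q+1)!\,(kQ)^{q+1}$ in absolute value. Our function therefore equals
$\one[u>0]$, where $u$ is an integer affine function of $S\x$ with
$|u|\le H=e^{O(M)}$. On $\Z/(2H+1)\Z$ this is the indicator of an interval. Its
$n$th Fourier coefficient has modulus at most $1/(2|n|)$ for $1\le|n|\le H$, so
the moduli sum to $O(\log H)=O(M)$.
\end{proof}

Consequently, Theorems~\ref{thm:lower} and~\ref{thm:hinge} apply to any layer of
threshold units whose output coefficients have $\ell_1$ norm at most $W$, with
$W$ replaced by $O(MW)$. For one rectified unit per monomial, no restriction on
the parameters is needed at all.

\begin{cor}\label{cor:oneunit}
Let $2p\le k$ and $d\ge pk$. Suppose that every degree-$p$ monomial is computed
from a linear sketch of size $M$, with probability at least $2/3$ on each input,
by a network with one hidden unit and arbitrary real parameters. Then
$M=\Omega(pk/\log^3k)$.
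\end{cor}
\begin{proof}
We may assume that $M\le pk$. The network is a monotone function of one linear
form, so $\one[N(\y)\ge1/2]$ is constant or the indicator of a halfspace. As a
decoder it has expected error at most $1/3$. By Lemma~\ref{lem:half} its Fourier
weight is $O(k^2)$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\end{document}
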